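# PAC-learning halfspaces against arbitrary evasion adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An evasion adversary that adds a vector from a fixed norm ball does not increase the VC-dimension of halfspace classifiers. Realistic adversaries are seldom of this form, since the available perturbations depend on the input. In this paper, we study halfspaces in $\mathbb R^d$ against arbitrary adversaries. The governing quantity is the largest number $V$ of vertices in a Minkowski sum of $d$ sets of adversarial examples. We first show that a hereditary form of the adversarial VC-dimension equals $(1+o(1))\log_2V$ when it is superlinear in $d$. We then prove that every adversarial empirical risk minimizer learns agnostically from $O(d/\epsilon^2+(\log V)/\epsilon)$ examples, so the adversary does not affect the $1/\epsilon^2$ term. For digital inputs in $\{0,\dots,q-1\}^d$, the largest adversarial VC-dimension over all adversaries is $(1+o(1))\,d\log_2(qd)$, where the previous bound was $O(d^2\log q)$. The worst-case sample complexity of empirical risk minimization there is $\Theta(d/\epsilon^2+d\log(qd)/\epsilon)$. Finally, we show that the cause is arithmetic: with $q$ unevenly spaced levels, the dimension can grow polynomially in $q$.

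## 1 Introduction

Classifiers can often be fooled by small changes to their inputs at test time [5, 24]. The standard defense is adversarial training [18], which minimizes the worst-case loss on the training set. How much data does this procedure need?

Cullina, Bhagoji and Mittal [8] introduced the *adversarial VC-dimension* to answer this question. They proved that it is at most $d+1$ for halfspaces in $\mathbb R^d$ when the adversary may move $x$ anywhere in $x+\mathcal B$, for one symmetric convex set $\mathcal B$. The usual sample complexity bounds for halfspaces therefore survive such an adversary.

This conclusion relies on every neighborhood being a translate of the same set. That assumption fails once pixels must stay in their valid range. It also fails for rotations and shifts [11], bit flips, and word substitutions that must preserve meaning. For general neighborhoods, the adversarial VC-dimension of halfspaces can be infinite even in the plane [16]. For neighborhoods of at most $K$ points it is $O(d\log K)$ [3, 23], which on digital images is quadratic in the number of pixels.

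In this paper, we drop the assumption. We identify the property of an adversary that makes halfspaces harder to learn by adversarial training, and show that no adversary on digital inputs has much of it.

**Contributions:** We associate with each adversary a vertex number $V$ and prove the following.

- If we include all weaker adversaries and allow some features that cannot be attacked, the adversarial VC-dimension is $\log V\pm O(d\log(2+\frac{\log V}{d}))$ (Theorem 1).
- Against every adversary, the adversarial VC-dimension enters the agnostic sample complexity of empirical risk minimization (ERM) only at order $1/\epsilon$, up to a logarithm. Uniform convergence would charge it at order $1/\epsilon^2$ (Theorem 2).
- On $\{0,\dots,q-1\}^d$, the worst adversary gives dimension $(1+o(1))\,d\log(qd)$ (Theorem 3). For $\epsilon\le1/\log(qd)$, *no adversary on digital inputs increases the sample complexity of ERM by more than a constant factor* (Corollary 2).
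- The logarithm already appears for the adversary that flips $k$ bits, which gives dimension $\Theta(d\log k)$ (Theorem 4).
- With $q$ unevenly spaced levels, the dimension can be $\Omega(d\sqrt q/\log^2q)$ (Theorem 5).

## 2 Agnostic PAC-learning with a general adversary

In this section, we recall the framework of [8] and define the vertex number. Logarithms are to base 2. The letter $C$ and all implied constants are absolute. We make the usual measurability assumptions and take $0<\epsilon,\delta\le1/100$.

| Symbol | Usage |
|---|---|
| $\mathcal X\subseteq\mathbb R^d$ | Clean inputs |
| $N(x)\subseteq\mathbb R^d$ | Nonempty set of points to which the adversary can move $x$ |
| $h_{w,b}$ | Halfspace: $h_{w,b}(y)=1$ if $\langle w,y\rangle\ge b$, and $-1$ otherwise |
| $f_h(x,c)$ | Adversarial loss: $1$ if $h(y)\ne c$ for some $y\in N(x)$, and $0$ otherwise |
| $\mathcal F$ | The class of all $f_h$ with $h$ a halfspace |
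| $\sigma_N(n)$ | Largest number of patterns of $\mathcal F$ on $n$ labeled examples |

*Table 1: Notation.*

We call $N$ the adversary. An adversary $N'$ is *weaker* than $N$ if $N'(x)\subseteq N(x)$ for all $x$. For a distribution $P$ on $\mathcal X\times\{-1,1\}$, we write $Pf$ for the mean of $f$, and $P_nf$ for its mean over $n$ independent examples. Let $L^*=\inf_{f\in\mathcal F}Pf$.

**Definition 1 (Dimension and sample complexity).** The adversarial VC-dimension is $\operatorname{AVC}(N)=\sup\{n:\sigma_N(n)=2^n\}$. The sample complexity $m_N(\epsilon,\delta)$ is the least $m$ with the following property. For all $n\ge m$ and all $P$, with probability at least $1-\delta$, every minimizer $\hat f$ of $P_nf$ over $\mathcal F$ satisfies $P\hat f\le L^*+\epsilon$.

Let $Z_1,\dots,Z_n\subset\mathbb R^d$ be finite and nonempty. Call $(z_1,\dots,z_n)\in\prod_iZ_i$ *exposed* if there is a single $w$ such that each $z_i$ is the unique minimizer of $\langle w,\cdot\rangle$ on $Z_i$. The face of a Minkowski sum in a given direction is the sum of the faces in that direction. Exposed tuples therefore correspond bijectively to vertices of $\operatorname{conv}(Z_1+\dots+Z_n)$.

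**Definition 2 (Vertex number).** $V(N)$ is the supremum of the number of vertices of
$$\operatorname{conv}(c_1Y_1+\dots+c_dY_d)$$
over all labeled examples $(x_1,c_1),\dots,(x_d,c_d)$, not necessarily distinct, and all finite nonempty $Y_t\subseteq N(x_t)$.

Thus $V(N)$ counts the optimal joint attacks on $d$ examples as the classifier varies.

A threat model usually gives only an outer bound on what an attacker can do, and some features may be out of the attacker's reach. The next definition allows for both.

**Definition 3 (Hereditary dimension).** Let $N^+$ be the adversary on $\mathcal X\times\mathbb R^{d+1}$ given by $N^+(x,u)=N(x)\times\{u\}$. Then $\operatorname{HAVC}(N)$ is the supremum of $\operatorname{AVC}(N')$ over all $N'$ weaker than $N^+$.

Restricting to $u=0$ shows that $\operatorname{AVC}(N)\le\operatorname{HAVC}(N)$.

## 3 The vertex number, adversarial VC-dimension and sample complexity

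In this section, we first bound the number of error patterns by the vertex number. We then prove a converse, and finally turn to sample complexity.

### 3.1 Counting optimal attacks

**Lemma 1.** *Let $N'$ be $N$ or any adversary weaker than $N^+$. For $n\ge2d+2$,*
$$\sigma_{N'}(n)\le V(N)\,(en/d)^{5d}.$$

*Proof.* It suffices to treat $N'$ weaker than $N^+$. Fix $n$ examples, with labels $c_i$ and neighborhoods $Y_i\times\{u_i\}$. Choose one halfspace for each error pattern, and one misclassified point for each of its errors. Shrink each $Y_i$ to a finite nonempty set containing the chosen points. Every pattern is still achieved.

Lowering $b$ slightly and then perturbing the weights changes no label on a finite set. We may therefore assume that the first $d$ weights of each chosen halfspace expose a tuple of the sets $Z_i=c_iY_i$. The halfspace errs on example $i$ exactly when it misclassifies the point corresponding to $z_i$. For a fixed tuple, the error pattern is thus determined by the labels of $n$ fixed points in $\mathbb R^{2d+1}$. By the Sauer–Shelah lemma, each tuple accounts for at most $(en/(2d+2))^{2d+2}$ patterns.

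It remains to count exposed tuples. Given one, let $w^*$ be the point of least Euclidean norm in the nonempty polyhedron
$$\{w:\langle w,z-z_i\rangle\ge1\text{ for all }i\text{ and all }z\in Z_i\setminus\{z_i\}\}.$$
By the optimality conditions and Carathéodory's theorem for cones, $w^*$ is a nonnegative combination of at most $d$ active constraint vectors. Let $I$ be a set of $d$ indices that contains theirs. Then $w^*$ is also the least-norm solution of the constraints indexed by $I$.

Hence $I$ and the exposed tuple $(z_i)_{i\in I}$ determine $w^*$, which determines the whole tuple. There are at most $\binom ndV(N)$ exposed tuples, and the bound follows. ∎

### 3.2 From many attacks to a shattered set

The converse requires a version of the Sauer–Shelah lemma that keeps almost all of the information in a set of tuples. Write
$$E(k,v)=k\log(2+v/k).$$

**Lemma 2.** *Let $Y_1,\dots,Y_k$ be finite sets, let $T\subseteq\prod_tY_t$ be nonempty, and let $v=\log|T|$. There are integers $b_t\ge0$ and maps $\phi_t:Y_t\to\{0,1\}^{b_t}$ such that $(\phi_1,\dots,\phi_k)$ maps $T$ onto $\prod_t\{0,1\}^{b_t}$ and*
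$$\textstyle\sum_tb_t\ge v-C\,E(k,v).$$

*Proof.* A *code* on $Y_t$ is a map $Y_t\to\{0,1\}^b$ for some $b\ge0$. Define a measure $\mu_t$ on codes by spreading mass $8(b+1)2^b$ uniformly over the codes of length $b$, for each $b$. For every $G\subseteq Y_t$,
$$\mu_t\{\phi:\phi|_G\text{ is onto}\}\ge|G|.\tag{1}$$
To see this for nonempty $G$, choose $b$ with $(b+1)2^b\le|G|<(b+2)2^{b+1}$. A uniform code of length $b$ misses some value on $G$ with probability at most $2^be^{-(b+1)}<1/2$. The mass in (1) is therefore at least $4(b+1)2^b\ge|G|$.

Next we show, by induction on $k$, that the tuples of codes that are onto on $T$ have product measure at least $|T|$. This is trivial for empty $T$, and the case $k=1$ is (1). For $y\in Y_1$, let $T_y$ be the slice of $T$ with first entry $y$. For $\psi=(\phi_2,\dots,\phi_k)$, let $G(\psi)$ be the set of $y$ such that $\psi$ is onto on $T_y$. If $\phi_1$ is onto on $G(\psi)$, then $(\phi_1,\psi)$ is onto on $T$. By (1) and induction, the measure in question is at least
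$$\int|G(\psi)|\,d\psi=\sum_{y\in Y_1}\int\mathbf 1(\psi\text{ is onto on }T_y)\,d\psi\ge\sum_y|T_y|=|T|.$$

Let $D\le v$ be the largest total length of a tuple of codes that is onto on $T$. Then
$$|T|\le\sum_{b_1+\dots+b_k\le D}\ \prod_t8(b_t+1)2^{b_t}\le8^k\,2^D\binom{D+2k}{2k},$$
because $b_t+1$ counts the ways to write $b_t$ as a sum of two nonnegative integers. Taking logarithms and using $D\le v$ finishes the proof. ∎

Let $Y_1,\dots,Y_k$ be finite point sets with labels $c_1,\dots,c_k$. A halfspace *isolates* $(y_1,\dots,y_k)$ if, for every $t$, the only point of $Y_t$ that it does not label $c_t$ is $y_t$.

**Lemma 3.** *Suppose that $2^v\ge1$ tuples can be isolated. Then there are at least $v-C\,E(k,v)$ nonempty sets $Y_{t,j}\subseteq Y_t$ such that examples with neighborhoods $Y_{t,j}$ and labels $c_t$ are shattered.*

*Proof.* Apply Lemma 2 to these tuples, and let $Y_{t,j}=\{y\in Y_t:\phi_t(y)_j=1\}$ for $1\le j\le b_t$. A halfspace that isolates $(y_1,\dots,y_k)$ has error pattern $(\phi_1(y_1),\dots,\phi_k(y_k))$. All patterns occur. ∎

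**Theorem 1 (Hereditary dimension of halfspaces).** *Let $N$ be any adversary and let $v=\log V(N)$. If $v=\infty$, then $\operatorname{HAVC}(N)=\infty$. Otherwise,*
$$|\operatorname{HAVC}(N)-v|\le C\,d\log(2+v/d).$$

*Proof.* If $n\ge2d+2$ examples are shattered, Lemma 1 gives $n\le v+5d\log(en/d)$. This implies $n\le2v+Cd$. Substituting back gives the upper bound.

For the lower bound, take $(x_t,c_t,Y_t)_{t\le d}$ as in Definition 2. Append the standard basis vector $e_t\in\mathbb R^{d+1}$ to every point of $Y_t$. Suppose that $w$ exposes $(c_ty_t)_t$, and scale it so that $c_t\langle w,y-y_t\rangle\ge2$ for all $y\in Y_t\setminus\{y_t\}$. Choose the weight $\beta_t$ of the $t$-th new coordinate so that $c_t(\langle w,y_t\rangle+\beta_t)=-1$. Set $\beta_{d+1}=0$ and $b=0$. This halfspace isolates the tuple.

Now apply Lemma 3. Give the clean input $(x_t,e_t+je_{d+1})$ the neighborhood $Y_{t,j}$, with its last coordinate changed to $j$. These inputs are distinct, and the change affects no label because $\beta_{d+1}=0$. Leaving all other neighborhoods as in $N^+$ gives an adversary weaker than $N^+$. Taking the supremum over the choices in Definition 2 proves the lower bound, including the case $v=\infty$. ∎

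In particular, $\operatorname{HAVC}(N)=O(d)$ if and only if $V(N)=2^{O(d)}$. A norm ball in dimension at least two has $V=\infty$, so the theorem of [8] is not inherited by weaker adversaries.

### 3.3 The sample complexity of adversarial ERM

Uniform convergence gives a sample complexity of order $\operatorname{AVC}(N)/\epsilon^2$. We improve on this by showing that, at coarse scales, the nearly optimal classifiers behave like a class of VC-dimension $O(d)$, whatever the adversary. Let
$$\mathcal F_\gamma=\{f\in\mathcal F:Pf\le L^*+\gamma\},$$
and measure distances by $P|f-g|$.

**Lemma 4.** *Suppose that $\operatorname{AVC}(N)<\infty$ and $0<\gamma\le2$. A subset of $\mathcal F_\gamma$ with pairwise distances greater than $13\gamma$ has at most $2(9/\gamma)^{d+1}$ elements.*

*Proof.* We first treat finitely supported $P$ and $\gamma\le1$, with $6\gamma$ in place of $13\gamma$. Let $p=d+1$.

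For a labeled example $z$, the parameters $\theta=(w,b)\in\mathbb R^p$ with zero adversarial loss on $z$ form a convex set. Choose one parameter for each error pattern on the support of $P$. Let $K_z$ be the convex hull of the chosen parameters that are correct on $z$. It is compact, and all of its points are correct on $z$.

For a set $J$ of examples with $\bigcap_{z\in J}K_z\ne\emptyset$, let $\theta_J$ be the least-norm point of this intersection, with $\theta_\emptyset=0$. Apply Helly's theorem to the sets $K_z$ and the open ball of radius $\|\theta_J\|$ about the origin. This gives $B\subseteq J$ with $|B|\le p$ and $\theta_B=\theta_J$. Consequently, $\theta_{J'}=\theta_J$ whenever $B\subseteq J'\subseteq J$.

Fix $f\in\mathcal F_\gamma$, and let $I=\{z:f(z)=0\}$. Draw a sample $R$ of size $m=\lceil2p/\gamma\rceil$, and let $g$ be the loss function of $\theta_{R\cap I}$. Among $m+1$ draws, at most $p$ can lie in $I$ and be misclassified by the parameter computed from the other $m$, since each such draw must belong to $B$. By exchangeability,
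$$\mathbb E\,P(f=0,\,g=1)\le\frac p{m+1}\le\frac\gamma2.$$
With probability at least $1/2$, therefore, $P(f=0,g=1)\le\gamma$. Near-optimality controls the opposite disagreement, since on this event
$$P(f=1,g=0)=Pf-Pg+P(f=0,g=1)\le2\gamma.$$
Thus $P|f-g|\le3\gamma$.

Given a family with pairwise distances greater than $6\gamma$, some $R$ works for at least half of its members. These members receive distinct functions $g$. Each $g$ is determined by at most $p$ elements of $R$, so there are at most $(em/p)^p\le(9/\gamma)^p$ of them.

For general $P$, the claim is trivial unless $\gamma<1/13$. Fix a finite separated family. By uniform convergence, some empirical measure approximates all risks within $\gamma/2$ and all distances in the family within $\gamma$. Apply the finite case to this measure, with $2\gamma$ in place of $\gamma$. ∎

**Theorem 2 (Sample complexity against any adversary).** *If $D=\operatorname{AVC}(N)$ is finite, then*
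$$\frac{D-1}{32\epsilon}\ \le\ m_N(\epsilon,\delta)\ \le\ C\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{\min\{D\log(1/\epsilon),\ \log V(N)\}}{\epsilon}\right).$$

*Proof.* Let $\Lambda=\log(2\sigma_N(n)^2)$. We show that $n$ examples suffice whenever
$$n\ge C_1\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac\Lambda\epsilon\right),\tag{2}$$
for a large absolute constant $C_1$. The two upper bounds then follow from the Sauer–Shelah lemma and from Lemma 1. In the second case, the term $d\log(en/d)/\epsilon$ is a small fraction of $n$ once $n$ is a large multiple of $d/\epsilon^2$.

Fix $r=2^j\epsilon\le2$ with $j\ge1$, and let $Z_r=\sup_{f\in\mathcal F_r}|(P_n-P)f|$. We bound $\mathbb EZ_r$ by chaining.

*Coarse scales.* Let $\gamma_i=2^ir$ for $i=0,1,\dots$, stopping at the first value that is at least $1/13$. Let $\mathcal N_i$ be a maximal subset of $\mathcal F_r$ with pairwise distances greater than $13\gamma_i$. The last of these sets is a single function. Link each element of $\mathcal N_i$ to an element of $\mathcal N_{i+1}$ within distance $26\gamma_i$.

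The difference across a link is bounded by 1 and has second moment at most $26\gamma_i$. By Lemma 4 and Bernstein's inequality, the expected maximum of $|P_n-P|$ over the links at level $i$ is at most
$$C\left(\sqrt{\frac{\gamma_i\,d\log(9/\gamma_i)}n}+\frac{d\log(9/\gamma_i)}n\right).$$
Summing over $i$ and adding $1/\sqrt n$ for the last function gives
$$\mathbb E\max_{f\in\mathcal N_0}|(P_n-P)f|\le C\left(\sqrt{\frac dn}+\frac{d\log^2(9/r)}n\right).\tag{3}$$

*Fine scales.* Every $f\in\mathcal F_r$ differs from an element of $\mathcal N_0$ by a member of
$$\mathcal G=\{f-f':f,f'\in\mathcal F,\ P|f-f'|\le13r\}.$$
Both $\mathcal G$ and $\{|g|:g\in\mathcal G\}$ have at most $\sigma_N(n)^2$ patterns on $n$ examples. Let $\rho=\mathbb E\sup_{g\in\mathcal G}P_n|g|$. By symmetrization, Massart's finite class lemma and Jensen's inequality, the expected supremum of $|P_n-P|$ over either class is at most $C\sqrt{\rho\Lambda/n}$. For the second class this gives $\rho\le13r+C\sqrt{\rho\Lambda/n}$, so $\rho\le C(r+\Lambda/n)$. Hence
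$$\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|\le C\left(\sqrt{\frac{r\Lambda}n}+\frac\Lambda n\right).\tag{4}$$

*Combining the scales.* By (2), (3) and (4), $\mathbb EZ_r\le r/16$. McDiarmid's inequality gives $\Pr(Z_r\ge r/8)\le e^{-nr^2/128}$, and these probabilities sum over $j$ to at most $\delta$.

Suppose that $Z_r<r/8$ for every $r$. Any $f$ with $Pf>L^*+\epsilon$ has $Pf-L^*\in(r/2,r]$ for one of these values of $r$. For $f^*\in\mathcal F_{r/4}$,
$$P_nf>L^*+3r/8>P_nf^*.$$
So $f$ is not an empirical minimizer.

*Lower bound.* Assume $D\ge2$ and take $D$ shattered examples. Give one of them mass $1-4\epsilon$, and spread the remaining mass evenly over the others. Then $L^*=0$. If $n\le(D-1)/(32\epsilon)$, Markov's inequality shows that with probability at least $3/4$, at least half of the light examples are unseen. The halfspace that errs exactly on the unseen examples is an empirical minimizer, and its risk is at least $2\epsilon$. ∎

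**Corollary 1.** *For every $N$ with $V(N)<\infty$, the largest value of $m_{N'}(\epsilon,\delta)$ over adversaries $N'$ weaker than $N^+$ is*
$$\Theta\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{\log V(N)}\epsilon\right).$$

*Proof.* The upper bound follows from (2), applied in dimension $2d+1$, and Lemma 1.

For the lower bound, fix $x$ and $y\in N(x)$, and let $N'(x,u)=\{(y,u)\}$. This problem contains ordinary learning of halfspaces in $u$, which needs $\Omega((d+\log(1/\delta))/\epsilon^2)$ examples [1, Chapter 5]. That bound covers the second term unless $\log V(N)$ is a large multiple of $d$. In that case $\operatorname{HAVC}(N)\ge\frac12\log V(N)$ by Theorem 1, and Theorem 2 applies. ∎

## 4 The adversarial VC-dimension of halfspaces on digital inputs

In this section, we consider inputs in the grid $Q=\{0,\dots,q-1\}^d$, with $q\ge2$. There can be $q^{d^2}$ joint attacks on $d$ examples. However, an exposed tuple is determined by its sum, and there are few possible sums.

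**Theorem 3.**

1. *Let $\Delta\ge1$ be an integer. If each $N(x)$ lies in a translate of $\{z\in\mathbb Z^d:\|z\|_1\le\Delta\}$, then*
$$V(N)\le(16\Delta)^d\qquad\text{and}\qquad\operatorname{AVC}(N)\le d\log\Delta+C\,d\log\log(4\Delta).$$
2. *The maximum of $\operatorname{AVC}(N)$ over all adversaries on $Q$ with $x\in N(x)\subseteq Q$ is*
$$(1+o(1))\,d\log(qd),$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $q$.*

*Proof.* For part 1, the vertices in Definition 2 lie in a translate of the set of integer vectors with $\ell_1$ norm at most $d\Delta$. This set has at most
$$2^d\binom{d\Delta+d}d\le(2e(\Delta+1))^d\le(16\Delta)^d$$
elements. Now apply Theorem 1. Taking $\Delta=qd$ gives the upper bound in part 2.

For the lower bound, we isolate simplices of the classical Freudenthal–Kuhn triangulation. Let $\ell=\lceil2\log_q(qd)\rceil\le3+2\log d$ and $m=d-\ell-1$. For $y\in\{0,\dots,q-1\}^m$, put $y_{m+1}=0$ and
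$$F(y)=\sum_{1\le i<j\le m+1}(y_i-y_j)^2<q^\ell.$$
Let $\tilde y\in Q$ consist of $y$, then the $\ell$ digits of $F(y)$ in base $q$, then a final zero. For $1\le t\le m$, let $Y_t$ contain those $\tilde y$ for which $y$ has exactly $t$ odd coordinates. All labels are $+1$.

Choose $z\in\{0,\dots,q-2\}^m$ with even coordinates, and a permutation $\pi$ of $\{1,\dots,m\}$. Put $u=y-z$, $u_{m+1}=0$ and $\pi(m+1)=m+1$. Define
$$G(y)=\sum_{1\le i<j\le m+1}(u_{\pi(i)}-u_{\pi(j)})(u_{\pi(i)}-u_{\pi(j)}-1).$$
Every term is a nonnegative integer. All terms vanish exactly when $u$ is the indicator vector of $\{\pi(1),\dots,\pi(t)\}$ for some $0\le t\le m$. Thus $G$ has exactly one zero in each $Y_t$.

The difference $G-F$ is affine in $y$, so $G$ is affine in $\tilde y$. The halfspace $G\ge1/2$ therefore isolates the tuple of zeros. This tuple determines $z$ and $\pi$, so the number of isolated tuples is at least
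$$\lfloor q/2\rfloor^m\,m!\ge\left(\frac{qm}{3e}\right)^m.$$
Lemma 3 gives $(1-o(1))\,d\log(qd)$ shattered neighborhoods.

Finally, assign these neighborhoods to distinct clean inputs with last coordinate 1. There are $q^{d-1}$ such inputs, which is enough for large $d$. Add each clean input to its own neighborhood. A large positive weight on the last coordinate makes the clean inputs correct without changing any other label. Set $N(x)=\{x\}$ for all remaining inputs. ∎

**Corollary 2.** *For $d$ larger than an absolute constant and all $q\ge2$, the largest sample complexity over adversaries on $Q$ with $x\in N(x)\subseteq Q$ is*
$$\Theta\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\log(qd)}\epsilon\right).$$

*Proof.* Combine Theorems 2 and 3. The first term is already necessary for $N(x)=\{x\}$. ∎

The upper bounds use only the family of sets $N(x)$. They apply to clipped and rounded norm balls, to orbits under any group of pixel permutations, and to any image transformation followed by rounding. They also apply to a linear classifier on top of any fixed feature map with values in $Q$, such as a frozen network with quantized outputs. Neither the network nor the attack on its input enters the bound.

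Part 1 gives $O(d\log k)$ for any adversary that makes at most $k\ge2$ unit changes to a vector of bits or word counts. Counting neighbors gives only $O(dk\log d)$. The simplest adversary of this kind already attains our bound.

**Theorem 4.** *Let $N(x)$ be the Hamming ball of radius $k$ around $x$ in $\{0,1\}^d$, where $2\le k\le d/10$. Then $\operatorname{AVC}(N)=\Theta(d\log k)$.*

The proof is in Appendix A. For finite $p$, this ball is the intersection of the Boolean cube with an $\ell_p$ ball of radius $k^{1/p}$. So the bound $d+1$ of [8] can fail by a factor of order $\log d$ when adversarial examples must be valid inputs.

## 5 Uneven quantization can make the dimension larger

One might expect Theorem 3 to hold for any alphabet of $q$ real numbers. Here we show that it does not. For a general alphabet, each coordinate of a sum in Definition 2 takes at most $(d+1)^{2q}$ values, so Theorem 1 gives $\operatorname{AVC}=O(qd\log(d+1))$. A polynomial dependence on $q$ is necessary.

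**Theorem 5.** *Let $A=\{0,1,\frac12,\dots,\frac1{q-1}\}$, with $q$ sufficiently large, and let $d\ge8q$. There is an adversary on $A^d$ with $x\in N(x)\subseteq A^d$ and*
$$\operatorname{AVC}(N)=\Omega\left(\frac{d\sqrt q}{\log^2q}\right).$$

*Proof.* Let $m=\lfloor q/2\rfloor$ and $k=\lfloor\sqrt m/(2\log m)\rfloor$. For $1\le a\le k$, let $I_a$ be the set of $i\in\{1,\dots,m\}$ for which $i+a$ is prime. By the prime number theorem, $|I_a|\ge m/\log m$.

As $S$ ranges over subsets of $I_a$, the list of power sums $(\sum_{i\in S}i^j)_{0\le j\le k-2}$ takes at most $m^{k^2}\le2^{m/(4\log m)}$ values. Hence there is a family $\mathcal S_a$ of at least $2^{m/(2\log m)}$ subsets with the same power sums. This is the usual pigeonhole argument for the Prouhet–Tarry–Escott problem.

Let $r_a(S)=\sum_{i\in S}1/(i+a)$. The denominators are distinct primes below $q$, and their product is at most $4^q$. Different sets therefore give values that differ by at least $4^{-q}$. Let $\rho_a(S)$ be $r_a(S)^2$ rounded down to a multiple of $16^{-q}$. It can be written with $5q$ binary digits. Define
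$$y_a(S)=\left(\Big(\tfrac{\mathbf 1(i\in S)}{i+a}\Big)_{i\le m},\ \text{digits of }\rho_a(S),\ e_a\right),\qquad Y_a=\{y_a(S):S\in\mathcal S_a\},$$
where $e_a\in\{0,1\}^k$. These points have at most $7q$ coordinates, all in $A$. All labels are $+1$.

We claim that every choice $(S_1^*,\dots,S_k^*)$ can be isolated. Write $r_a^*=r_a(S_a^*)$. Let $u$ be the polynomial of degree less than $k$ with $u(-a)=2r_a^*$ for all $a$. Then
$$\frac{u(i)}{i+a}=\frac{2r_a^*}{i+a}+R_a(i),$$
where $R_a$ is a polynomial of degree at most $k-2$. The sum of $R_a$ over $S$ is the same for all $S\in\mathcal S_a$.

Give coordinate $i\le m$ the weight $-u(i)$, and give each digit its place value. Up to a constant depending on $a$, the score of $y_a(S)$ is
$$(r_a(S)-r_a^*)^2-\big(r_a(S)^2-\rho_a(S)\big).$$
This is nonpositive at $S_a^*$ and positive at every other $S\in\mathcal S_a$. A suitable weight on $e_a$ makes $y_a(S_a^*)$ the only misclassified point of $Y_a$, which proves the claim.

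Repeat the construction in $g=\lfloor(d-1)/(7q)\rfloor$ disjoint blocks of coordinates, with each point zero outside its block. We obtain $gk$ sets, each of size at least $2^{m/(2\log m)}$, and all of their tuples can be isolated. Lemma 3 gives
$$\Omega(gkm/\log m)=\Omega(d\sqrt q/\log^2q)$$
shattered neighborhoods. Attach them to clean inputs using the last coordinate, as in Theorem 3. ∎

With $q=\lfloor d/8\rfloor$ levels, the worst-case dimension is thus $\Theta(d\log d)$ for even spacing and $\Omega(d^{3/2}/\log^2d)$ for harmonic spacing.

## 6 Related work and concluding remarks

### 6.1 Related work

**Adversarial VC-dimension of halfspaces:** Cullina et al. [8] treat translates of a symmetric convex set. Grelier et al. [16] show that halfplanes shatter arbitrarily large families of convex sets. Sabato and Tishby [23] prove the bound $O(d\log K)$ for sets of $K$ points in multiple-instance learning, with a matching lower bound for real inputs. Attias et al. [3] give bounds of this type for robust learning. On the grid these yield $O(d^2\log q)$, the best earlier bound that we know for arbitrary adversaries. Filmus et al. [13] treat definable neighborhoods, and Anthony and Salehzadeh Nobari [2] obtain a quadratic bound for input-dependent ellipsoids. Theorem 3 places no restriction on how the neighborhoods are described.

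**Improper robust learning:** Montasser et al. [20] show that all VC classes are robustly learnable, although ERM can fail. Montasser [19] and Hanneke and Shaeiri [17] obtain bounds linear in the VC-dimension by aggregating many empirical minimizers, and [17] attains the optimal agnostic rate. Our lower bounds therefore concern ERM with arbitrary tie-breaking, and do not apply to all learners. Our upper bounds show when every single empirical minimizer matches that optimal rate.

**ERM and uniform convergence:** Carmon et al. [6] separate the two in stochastic convex optimization, where the dimension enters the sample complexity of ERM at order $1/\epsilon$. Theorem 2 has a similar form for the adversarial $0$-$1$ loss. The exchangeability step in Lemma 4 is the sampling lemma for LP-type problems [14].

**Polytopes and counting:** Identifying an integer object by a vector sum goes back to Chow's theorem on threshold functions [7]. Pachter and Sturmfels [21] and Elizalde and Woods [10] use lattice polytopes and Minkowski sums to count inference functions of graphical models. The reduction to $d$ summands in Lemma 1 follows the compression argument of Daniely and Shalev-Shwartz [9], and Weibel [25] proves related face-counting results. The exponent $d\log d$ also occurs for the number of facets of $0/1$ polytopes [4]. Lemma 2 adapts Pajor's inductive proof of the Sauer–Shelah lemma [22].

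### 6.2 Concluding remarks

For halfspaces, the statistical cost of adversarial training is controlled by the number of optimal attacks, which on digital inputs is far smaller than the number of possible attacks. This is special to classifiers that are linear in their parameters. Consider Boolean inputs that encode a pair $(e_a,s)$, with $a\le m$ and $s$ an $m$-bit integer. The slab $|t_a-s|<1/2$ is an intersection of two halfspaces. It meets the set $\{(e_a,s):s_j=1\}$ exactly when bit $j$ of the integer $t_a$ is 1. So two halfspaces already shatter $m^2$ neighborhoods in dimension $2m$.

Two questions remain open. Theorem 1 is exact for the hereditary dimension, but it is only an upper bound for an individual adversary, and we do not have a geometric formula that also recovers the value $d+1$ for norm balls. For general alphabets, the correct exponent of $q$ lies between $1/2$ and $1$.

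## A The adversarial VC-dimension under bit flips

*Proof of Theorem 4.* The upper bound is part 1 of Theorem 3. For the lower bound, we use positive labels and nonnegative weights. The optimal attack then deletes the $k$ heaviest coordinates in the support of the example.

First consider examples that share $k$ coordinates of weight 2 and have one private coordinate each. With private weights in $\{0,1\}$ and threshold $1/2$, these $d-k$ examples are shattered. We may therefore assume that $k$ is large. Put
$$h=\lfloor(k/3)^{1/3}\rfloor,\qquad s=h^2,\qquad p=h(s+1),$$
so that $p+s\le k$.

**Counting queries.** There are $10h$ subsets of $\{1,\dots,s\}$ whose intersection sizes determine any subset of size $h$. This is a standard coin-weighing fact [12, 15], and we include its proof.

Choose the subsets independently and uniformly. The difference of the indicator vectors of two distinct $h$-subsets has $u$ nonzero entries, where $2\le u\le2h$. There are at most $(2s)^u\le(2h)^{2u}\le u^{4h}$ such vectors. Each is orthogonal to a random indicator vector with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$. The failure probability is at most $\sum_{u\ge2}u^{-h}<1$.

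Take $g=\lfloor d/(22s)\rfloor$ blocks of $s$ *data* coordinates, so that $gs=\Theta(d)$. A *state* consists of a chain $T_1\subset\dots\subset T_h$ in each block, with $|T_i|=ih$. The number of states is $(s!/(h!)^h)^g$, which lies between $(h/e)^{gs}$ and $h^{gs}$.

A *query* $a$ specifies a block, an index $i\le h$, and one of the $10h$ subsets $S$. Its answer is $u_a=|S\cap T_i|$. The answers to the $10gs$ queries determine the state, since their differences determine each $T_i\setminus T_{i-1}$. By Lemma 2, there are codes $\phi_a$ on $\{0,\dots,s\}$, of total length $\Omega(d\log k)$, such that $(\phi_a(u_a))_a$ takes every value as the state varies. It remains to build one example for each bit.

**Weights.** Let $M=p^2+1$. Given a state, assign the following weights.

| Coordinates | Weight |
|---|---|
| One offset for each query | In $[0,p^2]$, chosen below |
| $p$ light coordinates | $M$ |
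| A data coordinate that first appears in $T_i$ | $M+(i-1)(s+1)+\frac12$ |
| Probes $(r,\xi)$, with $1\le r\le p$ and $\xi\in\{-1,0,1\}$ | $M+r+\xi/4$ |
| $k$ heavy coordinates | $M+p+1$ |

This uses $11gs+4p+k\le d$ coordinates. Any others have weight zero.

**Examples.** Fix a query $a$ with index $i$ and subset $S$, and fix a bit $j$ of its code. Let $n_i=i(s+1)$. Choose $\xi_1,\dots,\xi_p\in\{-1,0,1\}$ such that
$$\sum_{r\le n_i-u}\xi_r=-\phi_a(u)_j\qquad\text{for all }0\le u\le s.$$
This is possible because the prescribed partial sums lie in $\{-1,0\}$ and $n_i-s\ge1$. The support of example $(a,j)$ consists of:

- the offset of $a$, and the data coordinates $S$ in its block;
- the probes $(r,\xi_r)$ for $1\le r\le p$;
- $p-n_i$ light coordinates and $k+n_i-p-|S|$ heavy coordinates.

The last count lies between $0$ and $k$. The support has size $k+p+1$ and does not depend on the state.

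After the attack, the $p+1$ lightest coordinates remain. They are the offset, the $p-n_i$ light coordinates, the $u_a$ data coordinates in $S\cap T_i$, and the first $n_i-u_a$ probes. The remaining score is
$$pM+B_a+(\text{offset weight of }a)-\tfrac14\phi_a(u_a)_j,$$
where $B_a\in[0,p^2]$ depends on the state and on $a$, but not on $j$.

Set the offset weight to $p^2-B_a$ and the threshold to $pM+p^2-1/8$. The halfspace errs on example $(a,j)$ exactly when $\phi_a(u_a)_j=1$. Every error pattern therefore occurs. ∎
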